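\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}

\title{Neutral Branching Processes And Their One-Time Mimics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the descendants of one particle, which divide in two, die, and diffuse on a compact manifold with smooth, elliptic, time-dependent coefficients. We prove that if the division and death rates do not depend on position, then the law of the population at the final time determines the whole history of the motion, up to a change of clock and a moving frame of diffeomorphisms. Both ambiguities are unavoidable. The genealogy is not observed. When the noise is a known Brownian motion, a time-dependent gradient drift is determined exactly. For jump motions on a Polish space, with a bounded jump density and an initial density bounded above and away from zero, only the clock is ambiguous.
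\end{abstract}

{\it marginals; branching diffusion; identifiability; trajectory inference.}

\section{Introduction}

Let $\{\xi_t\}_{0\le t\le T}$ be a Markov process on a Polish space $E$. The law of $\xi_T$ says almost nothing about how the particle got there. Suppose, however, that at a known time $t$ the particle is replaced by two copies, which go on independently and end at $X_1$ and $X_2$. Then
\[
\E[f(X_1)f(X_2)]=\E\big[\,\E[f(\xi_T)\mid\xi_t]^2\,\big],
\]
so a statistic of time $T$ alone carries information about time $t$. In a branching process such splittings occur throughout $[0,T]$, but the final population records neither their times nor the family tree. We ask how much of the motion is determined by the law of this population. In other words, which branching processes mimic a given one at a single time?

Without branching, even the full flow of marginals leaves many mimics; see \cite{Gy,BS} and, for controlled martingale problems, Athreya, Borkar and Gadhiwala \cite{ABG}. This is a basic obstacle to inferring cell dynamics from destructive measurements \cite{We}. Lavenant, Zhang, Kim and Schiebinger \cite{LZKS} recover a time-dependent drift from the marginals at all times, provided it is a gradient and the noise is known. Guan et al.\ \cite{Gu} also recover a constant diffusivity, for autonomous gradient drifts observed out of equilibrium. The branching version of the problem closes \cite{ABG}, following \cite{BL,Ga}. There the law of the population is prescribed at every time, and one asks whether entropy minimisation, among branching Brownian motions with given rates and a modified drift, singles out the true law.

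Relatedness has been used for inference before. Ventre et al.\ \cite{Ve} use observed lineage trees. Hormoz et al.\ \cite{Ho} infer transition rates between finitely many states from endpoint correlations on known pedigrees. Correlations within barcoded clones are used in \cite{WK,Xu}, for finitely many cell types. We know of no published result that recovers a general time-dependent motion from one time without the genealogy.

In this paper we find all one-time mimics of a \emph{neutral} process with binary branching and one ancestor. This class contains every model whose division, death and sampling rates do not depend on position; the rates may depend on time and need not be known. For smooth elliptic diffusions on a compact manifold, Theorem \ref{thm:main} shows that every mimic is neutral, and that its typical lineage is the original one seen in a moving frame and on another clock. The drift need not be a gradient, the diffusion matrix is unknown, and smoothness is the only restriction on their dependence on time. With known Brownian noise and position-independent rates, Corollary \ref{cor:grad} recovers the time-dependent potential of \cite{LZKS} from the last marginal alone. Theorem \ref{thm:jump} treats jump motions with bounded jump densities and nondegenerate initial law, where no frame is left. We do not settle the case in which neither process is neutral.

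The proof has two steps. First, sorting pairs of particles by the size of their population separates the contributions of the different splitting times. The weights that appear are the node depth densities of a sampled birth--death tree \cite{LS}. Second, we pass to the frame that moves with Nelson's current velocity \cite{Ne}. There the generator is symmetric, and a symmetric evolution is determined by the norms of its solutions. In finite dimensions this last fact is the uniqueness of Uhlmann's parallel lift \cite{Uh}. Jump motions need triples of particles, as do Markov models on observed trees \cite{Ch}.

Section \ref{sec:diff} treats diffusions and ends with two examples, which include the entropy problem of \cite{ABG} and general offspring laws. Section \ref{sec:jump} treats jump motions.

\section{Mimics of branching diffusions}\label{sec:diff}

A \emph{model} on $[0,T]$ consists of a law $\nu$ on $E$, generators $\A_t$, a division rate $\beta(t,x)$, a death rate $\gamma(t,x)$ and a sampling probability $p(x)$. One particle starts with law $\nu$. Particles move independently according to $\A_t$, are replaced by two particles at the same place at rate $\beta$, and are removed at rate $\gamma$. Each particle alive at time $T$ is observed with probability $p$, independently of the others. Let $X_1,\dots,X_N$ be the observed positions.

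\begin{definition}
The \emph{snapshot} of a model is the law of $\sum_{i\le N}\delta_{X_i}$ given $N\ge1$. A \emph{mimic} is a model on the same space, possibly with another horizon, that has the same snapshot.
\end{definition}

Objects attached to a second model carry a prime.

\medskip
{\bf Assumptions:}
\begin{enumerate}
\item[(A1)] $E$ is a compact connected smooth manifold of positive dimension, without boundary. In local coordinates $\A_t=\frac12\sum a^{ij}\partial_i\partial_j+\sum b^i\partial_i$, where the coefficients are smooth on $[0,T]\times E$ and $a$ is positive definite.
\item[(A2)] $\beta>0$ and $\gamma\ge0$ are smooth on $[0,T]\times E$, and $p:E\to(0,1]$ is smooth.
\end{enumerate}

The law $\nu$ is arbitrary. We use freely the standard theory of parabolic equations with smooth coefficients. In particular, propagators map distributions to smooth functions, and the marginals of a diffusion have smooth positive densities for $t>0$.

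The variable $N$ has all moments, by comparison with a Yule process. For smooth $\phi:E\to[0,1]$ put $W(\phi)=1-\E\prod_{i\le N}(1-\phi(X_i))$. By the branching property \cite{INW}, $W(\phi)=\int w_0\,d\nu$, where
\[
-\partial_tw=\A_tw+(\beta-\gamma)w-\beta w^2,\qquad w_T=p\phi .
\]
The snapshot and $W/W(1)$ determine each other. Since $\E N=\lim_{z\downarrow0}W(z)/z$, the same is true of the snapshot and
\[
F:=W/\E N .
\]

Let $h>0$ solve $-\partial_th=\A_th+(\beta-\gamma)h$ with $h_T=p$, so that $\E N=\int h_0\,d\nu$. Put
\[
\lambda=\beta h,\qquad \A^h_tf=\A_tf+a_t(d\log h_t,df).
\]
Let $\xi$ be the diffusion with generator $\A^h_t$ and initial law $h_0\nu/\E N$. It is the usual spine, the ancestral line of a typical observed particle. The substitution $w=hy$ gives
\begin{equation}\label{eq:y}
-\partial_ty=\A^h_ty-\lambda y^2,\qquad y_T=\phi,\qquad F(\phi)=\E\,y_0(\xi_0).
\end{equation}

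\begin{definition}
A model is \emph{neutral} if $\lambda$ depends on $t$ only. The \emph{depth} of time $t$ is then $s=\int_t^T\lambda_r\,dr$, and $S$ denotes the depth of time $0$. The \emph{lineage} $\{\zeta_s\}_{0\le s\le S}$ is the process $\xi$ indexed by depth.
\end{definition}

For a neutral model let $\mu_s$ be the law of $\zeta_s$. For $r\le s$ put $P_{r,s}f(x)=\E[f(\zeta_r)\mid\zeta_s=x]$ and $P_s=P_{0,s}$. Let $\G_s$ be $\A^h_t/\lambda_t$ at depth $s$. Then $\partial_sP_{r,s}f=\G_sP_{r,s}f$ and $\mu_sP_{r,s}=\mu_r$. With $y$ now indexed by depth, \eqref{eq:y} reads
\begin{equation}\label{eq:depth}
\partial_sy=\G_sy-y^2,\qquad y_0=\phi,\qquad F(\phi)=\mu_S(y_S).
\end{equation}

\begin{remark}\label{rem:neutral}\mbox{}
\begin{itemize}
\item {\it Position-independent rates.} If $\beta,\gamma,p$ do not depend on $x$, then neither does $h$. The model is neutral, and $\xi$ is the motion of a single particle.
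\item {\it The clock.} Every smooth positive function $\lambda_t$ occurs: take $\gamma=0$, $p=1$ and $\beta_t=\lambda_t/(1+\int_t^T\lambda)$. By \eqref{eq:depth} the snapshot depends only on $S$ and on the law of the lineage, so it cannot relate depth to time. Likewise the rates enter only through $\lambda$, as they do for phylogenies \cite{LP}.
\end{itemize}
\end{remark}

The main result says that a moving frame is the only further ambiguity.

\begin{theorem}\label{thm:main}
Let two models on $E$ satisfy (A1) and (A2), and let the first be neutral. The second is a mimic of the first if and only if it is neutral, $S'=S$, and there is a smooth family of diffeomorphisms $\Theta_s$ of $E$, $0\le s<S$, with $\Theta_0=\mathrm{id}$, such that
\begin{equation}\label{eq:frame}
\{\zeta'_s\}_{0\le s<S}\ \overset{d}{=}\ \{\Theta_s(\zeta_s)\}_{0\le s<S}.
\end{equation}
\end{theorem}

We first show that neutrality can be read off the law of $N$.

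\begin{lemma}\label{lem:neutral}
Assume (A1) and (A2), and let $\Lambda=\int_0^T\lambda(t,\xi_t)\,dt$. For constants $z\downarrow0$,
\[
F(z)=z-z^2\,\E\Lambda+z^3\,\E\Lambda^2+O(z^4).
\]
The model is neutral if and only if $\operatorname{Var}\Lambda=0$, and then $\Lambda=S$.
\end{lemma}

\begin{proof}
Expand the solution of \eqref{eq:y} with $\phi=z$ as $y=z-z^2u+z^3v+O(z^4)$. Then $u_T=v_T=0$ and
\[
-\partial_tu=\A^h_tu+\lambda,\qquad -\partial_tv=\A^h_tv+2\lambda u .
\]
So $u(t,x)$ and $v(t,x)$ are the first two moments of $\int_t^T\lambda(r,\xi_r)\,dr$ given $\xi_t=x$. This gives the expansion.

If the model is neutral, then $\Lambda=S$. Conversely, let $\Lambda$ be constant. The martingale $\int_0^t\lambda(r,\xi_r)\,dr+u(t,\xi_t)$ has terminal value $\Lambda$, so its quadratic variation $\int_0^Ta(du,du)(t,\xi_t)\,dt$ vanishes. As $\xi_t$ has a positive density for $t>0$, $u$ does not depend on $x$. Hence neither does $\lambda=-\partial_tu$.
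\end{proof}

Next we separate the splitting times. For a neutral model and $r\le s$, put
\[
Q_s(f)=\mu_s\big((P_sf)^2\big),\qquad
G_{r,s}(f)=\mu_s\big(P_sf\cdot P_{r,s}(P_rf)^2\big).
\]
These are the second and third moments for relatives whose lines split at the given depths.

\begin{proposition}\label{prop:sep}
Consider a neutral model. Let $0<z<1$, $\omega_s=(1+zs)^{-2}$, and let $f$ be smooth. As $\varepsilon\to0$,
\begin{multline}\label{eq:exp}
F(z+\varepsilon f)=\frac{z}{1+zS}+\omega_S\Big[\varepsilon\,\mu_0(f)-\varepsilon^2\int_0^S\omega_sQ_s(f)\,ds\\
+2\varepsilon^3\iint_{0<r<s<S}\omega_r\omega_sG_{r,s}(f)\,dr\,ds\Big]+O(\varepsilon^4).
\end{multline}
In particular, the snapshot determines $S$, and it determines $Q_s(f)$ for every $s\in[0,S]$.
\end{proposition}

\begin{proof}
In \eqref{eq:depth} write $y_s=z/(1+zs)+\omega_se_s$. Then
\[
\partial_se=\G_se-\omega_se^2,\qquad e_0=\varepsilon f .
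\]
Therefore $e=\varepsilon P_sf-\varepsilon^2g+\varepsilon^3k+O(\varepsilon^4)$, where
\[
g_s=\int_0^s\omega_rP_{r,s}(P_rf)^2\,dr,\qquad
k_S=2\int_0^S\omega_sP_{s,S}(g_s\,P_sf)\,ds .
\]
Integrating against $\mu_S$ and using $\mu_SP_{s,S}=\mu_s$ gives \eqref{eq:exp}.

The constant term determines $S$. The term in $\varepsilon^2$ then determines $\int_0^S(1+zs)^{-2}Q_s(f)\,ds$ for $0<z<1$. This function of $z$ is analytic near $0$, and its Taylor coefficients are nonzero multiples of $\int_0^Ss^nQ_s(f)\,ds$, $n\ge0$. These moments determine the continuous function $s\mapsto Q_s(f)$.
\end{proof}

It remains to recover a diffusion from the forms $Q_s$.

\begin{proposition}\label{prop:lift}
Let $\zeta$ and $\zeta'$ be diffusions on $E$, run from $s=S$ down to $s=0$, whose generators $\G_s$ and $\G'_s$ are as in (A1). If $Q_s(f)=Q'_s(f)$ for all $s$ and all smooth $f$, then \eqref{eq:frame} holds for a smooth family of diffeomorphisms with $\Theta_0=\mathrm{id}$.
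\end{proposition}

\begin{proof}
Polarising $Q_0=Q_0'$ gives $\mu_0=\mu'_0=:\mu$. Throughout, $s<S$, so that $\mu_s$ has a smooth positive density. Norms and adjoints are those of $L^2(\mu)$.

\emph{Step 1: the moving frame.} Let $\bar a_s$ be the diffusion tensor of $\G_s$, and write
\[
\G_sf=\tfrac12\operatorname{div}_{\mu_s}(\bar a_s\,df)+u_sf .
\]
The first term is symmetric in $L^2(\mu_s)$ and $u_s$ is a smooth vector field. For smooth $f$,
\[
\tfrac d{ds}\mu_s(f)=-\mu_s(\G_sf)=-\mu_s(u_sf).
\]
So the flow defined by $\partial_s\Phi_s=-u_s\circ\Phi_s$, $\Phi_0=\mathrm{id}$, carries $\mu$ to $\mu_s$. The process $\eta_s=\Phi_s^{-1}(\zeta_s)$ thus has all its marginals equal to $\mu$. Its transition operators are
\[
R_{r,s}g=\big(P_{r,s}(g\circ\Phi_r^{-1})\big)\circ\Phi_s .
\]
By the chain rule,
\[
\partial_sR_{r,s}g=\cL_sR_{r,s}g,\qquad \cL_sg=\tfrac12\operatorname{div}_\mu(\alpha_s\,dg),
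\]
where $\alpha_s$ is the pull-back of $\bar a_s$ by $\Phi_s$. The operator $\cL_s$ is self-adjoint. Its Dirichlet form is $\cE_s(g)=\frac12\int\alpha_s(dg,dg)\,d\mu$, on the Sobolev space $H^1$.

Put $R_s=R_{0,s}$, and do the same for $\zeta'$. The hypothesis and its derivative in $s$ become
\begin{equation}\label{eq:norms}
\|R_sf\|=\|R'_sf\|,\qquad \cE_s(R_sf)=\cE'_s(R'_sf).
\end{equation}
We shall show that $R=R'$.

\emph{Step 2: $R_s(C^\infty)$ is dense in $H^1$.} We use the classical argument for backward uniqueness \cite{AN}. Fix $s$, and let $v$ be a smooth solution of $\dot v=\cL_{s-\tau}v$ on an interval $0<\tau_0\le\tau\le s$. As long as $v\ne0$, put $q=\cE_{s-\tau}(v)/\|v\|^2$. Since $|\partial_r\cE_r|\le K\cE_r$ on $[0,s]$ for some $K$, the Cauchy--Schwarz inequality gives
\[
\dot q\le Kq-2\,\frac{\|\cL_{s-\tau}v\|^2\|v\|^2-\cE_{s-\tau}(v)^2}{\|v\|^4}\le Kq .
\]
So $\frac d{d\tau}\log\|v\|=-q$ stays bounded, and $v$ cannot reach $0$.

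Now let $k\in H^{-1}$ annihilate $R_s(C^\infty)$. Then $v(\tau)=R_{s-\tau,s}^*k$ is smooth for $\tau>0$, solves the above equation, and has $v(s)=0$. Hence $v(\tau)=0$ for all $\tau>0$. Letting $\tau\downarrow0$ gives $k=0$. The same applies to $R'_s$.

\emph{Step 3: an intertwining operator.} By \eqref{eq:norms} and Step 2, the rule $U_sR_sf=R'_sf$ extends to a unitary operator on $L^2(\mu)$. It maps $H^1$ onto $H^1$ and carries $\cE_s$ to $\cE'_s$. It therefore intertwines the associated self-adjoint operators:
\begin{equation}\label{eq:int}
U_s\cL_s=\cL'_sU_s .
\end{equation}
In particular it preserves $C^\infty$, which is the intersection of the domains of their powers.

The family $U$ is strongly continuous. Indeed, for $g=R_sf$,
\[
\|U_rg-U_sg\|\le\|R_sf-R_rf\|+\|R'_rf-R'_sf\|\longrightarrow0\quad\text{as }r\to s,
\]
and such $g$ are dense.

\emph{Step 4: $U$ is constant.} For $\tau>0$ we have $U_{s+\tau}R_{s,s+\tau}=R'_{s,s+\tau}U_s$, first on $R_s(C^\infty)$ and then everywhere. Apply this to a smooth $g$. Since $U_sg$ is also smooth,
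\[
U_{s+\tau}\big(g+\tau\cL_sg\big)=U_sg+\tau\cL'_sU_sg+o(\tau).
\]
By strong continuity and \eqref{eq:int}, the right derivative of $s\mapsto U_sg$ exists and is $0$. A continuous function with this property is constant, so $U_s=U_0=I$.

Thus $R_s=R'_s$, and $\cL_s=\cL'_s$ by \eqref{eq:int}. The processes $\eta$ and $\eta'$ have the same marginals and transition operators, and hence the same law. Take $\Theta_s=\Phi'_s\circ\Phi_s^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let the second model be a mimic, so that $F'=F$. By Lemma \ref{lem:neutral}, $\Lambda'$ has mean $S$ and variance $0$. So the second model is neutral and $S'=S$. Proposition \ref{prop:sep} gives $Q=Q'$, and Proposition \ref{prop:lift} gives \eqref{eq:frame}.

Conversely, \eqref{eq:frame} implies that $\Theta_s$ carries $\mu_s$ to $\mu'_s$ and that
\[
(P'_{r,s}g)\circ\Theta_s=P_{r,s}(g\circ\Theta_r),\qquad r\le s<S,
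\]
for continuous $g$. This holds $\mu_s$-almost everywhere, and hence everywhere by continuity. The integral form of \eqref{eq:depth} is $y_s=P_s\phi-\int_0^sP_{r,s}y_r^2\,dr$, which has at most one bounded solution. So $y'_s\circ\Theta_s=y_s$, and $\mu'_s(y'_s)=\mu_s(y_s)$. Let $s\uparrow S$ to get $F'=F$.
\end{proof}

A convention on the noise removes most of the freedom.

\begin{corollary}\label{cor:grad}
Fix a Riemannian metric on $E$, with Laplacian $\Delta$. Let two models satisfy (A1) and (A2), with $\beta,\gamma,p$ independent of position and
\[
\A_t=\tfrac12\sigma_t^2\Delta+b_t,\qquad \A'_t=\tfrac12\sigma_t'^2\Delta+b'_t,
\]
where $\sigma_t,\sigma'_t>0$ are scalars. Suppose that they have the same snapshot, and that either
\begin{enumerate}
\item[(i)] $\sigma$ and $\sigma'$ are equal to the same constant, or
\item[(ii)] $T=T'$ and $\lambda=\lambda'$.
\end{enumerate}
Then $T=T'$, $\lambda=\lambda'$, $\sigma=\sigma'$, and the two motions differ on $(0,T]$ by a moving frame of isometries. If all $b_t$ and $b'_t$ are gradients, or if $E$ has no nonzero Killing field, then $b=b'$ and $\nu=\nu'$.
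\end{corollary}

\begin{proof}
By \eqref{eq:frame}, $\Theta_s$ carries the diffusion tensor of $\G_s$ to that of $\G'_s$. So it multiplies the metric by a constant, which is $1$ because the volume of $E$ is finite. Thus $\Theta_s$ is an isometry, and $\sigma^2/\lambda=\sigma'^2/\lambda'$ at equal depths. In case (ii) this gives $\sigma=\sigma'$. In case (i) it gives $\lambda=\lambda'$ as functions of depth. Since $|dt/ds|=1/\lambda$, it follows that $T=T'$ and that $\lambda=\lambda'$ as functions of time.

Index the frame by time. It\^o's formula gives $b'_t=(\Theta_t)_*b_t+k_t$, where $k_t=(\partial_t\Theta_t)\circ\Theta_t^{-1}$ is a Killing field. If $b_t$ and $b'_t$ are gradients, then $k_t$ is a divergence-free gradient, and so it vanishes. In either of the two final cases, therefore, $\Theta_t=\mathrm{id}$ and $b_t=b'_t$ for $t>0$. Let $t\downarrow0$.
\end{proof}

\begin{remark}\mbox{}
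\begin{itemize}
\item Every smooth frame $\{\Theta_s\}_{0\le s\le S}$ with $\Theta_0=\mathrm{id}$ occurs, since $\Theta_s(\zeta_s)$ is again a diffusion of the type (A1). The proof also gives a normal form: $S$, $\mu_0$ and the tensors $\{\alpha_s\}_{s<S}$ are a complete set of invariants of the snapshot.
\item A neutral model has $F(z)=z/(1+zS)$, so $N$ is geometric given $N\ge1$, as in \cite{Ke}. By Lemma \ref{lem:neutral} the converse holds. The hypothesis of Theorem \ref{thm:main} is thus a property of the observed sizes.
\item Apart from the law of $N$, we used only the term in $\varepsilon^2$ of \eqref{eq:exp}, which says
\[
\E\Big[(1-z)^{N-2}\sum_{i\ne j}f(X_i)f(X_j)\Big]=2\,\omega_S\,\E N\int_0^S\omega_sQ_s(f)\,ds .
\]
So it suffices to know, for each $n$, the law of two particles drawn from a population of size $n$.
\item These are uniqueness statements. The proof passes through a moment problem and a backward parabolic equation, and we claim no rate of estimation.
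\end{itemize}
\end{remark}

\subsection{Examples}

We return to the two models of cell development discussed in \cite{ABG}.

\begin{example}\label{ex:entropy}
In \cite{LZKS} a cell follows $dX_t=-\nabla\Psi(t,X_t)\,dt+\sigma\,dB_t$ on a compact manifold, with $\sigma$ known. Let $\Psi$ be smooth, and let cells divide and die at unknown smooth rates that depend on time only, with $\beta>0$. By Corollary \ref{cor:grad}(i), the law of one clone at one time determines $\nabla\Psi(t,\cdot)$ for every earlier $t$. It also determines the age of the clone and the law of its founder.

In \cite[Example 6]{ABG} entropy is minimised over branching Brownian motions with given rates, a modified drift and prescribed marginals at all times. Take one ancestor, smooth drifts and binary branching as above. By Corollary \ref{cor:grad}, any two members of the constraint set differ by a frame of isometries. If $E$ has no nonzero Killing field, the set consists of the true law alone, whether or not its drift is a gradient. No integrability hypothesis is needed, and the constraint at the final time suffices.
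\end{example}

\begin{example}\label{ex:offspring}
General offspring laws can be allowed when they are known, constant in time and supercritical. Let a particle be replaced by $j$ particles at rate $c_j$, where finitely many $c_j$ are nonzero. Put $\varphi(z)=\sum_jc_j(z^j-z)$ and assume $\varphi'(1)>0$. Consider two motions satisfying (A1), with these rates, the same horizon, one ancestor and full sampling. We claim that equal laws at time $T$ force the motions to differ by a moving frame.

Index by $s=T-t$, and define $P_s$ and $Q_s$ from the motion. The generating function $u$ solves $\partial_su=\A_{T-s}u+\varphi(u)$. Let $z_*$ be the root of $\varphi$ in $[0,1)$. Let $\chi:\mathbb R\to(z_*,1)$ solve $\dot\chi=\varphi(\chi)$; it decreases from $1$ to $z_*$. Take $u_0=\chi(\theta)+\varepsilon f$ and write
\[
u_s=\chi(\theta+s)+\frac{\dot\chi(\theta+s)}{\dot\chi(\theta)}\big(\varepsilon P_sf+\varepsilon^2g_s\big)+O(\varepsilon^3).
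\]
Then $g_0=0$ and
\[
\partial_sg=\A_{T-s}g+\frac{k(\theta+s)}{2\dot\chi(\theta)}(P_sf)^2,\qquad k=\varphi''(\chi)\,\dot\chi .
\]
So the law at time $T$ determines $\int_0^Tk(\theta+s)Q_s(f)\,ds$ for every real $\theta$. The function $k$ has constant sign and finite integral $\varphi'(z_*)-\varphi'(1)\ne0$. Its Fourier transform therefore does not vanish near $0$. The Fourier transform of $(Q_s(f)-Q'_s(f))1_{[0,T]}(s)$ is entire and vanishes near $0$, so $Q=Q'$. Proposition \ref{prop:lift} proves the claim. For Brownian noise, the conclusions of Corollary \ref{cor:grad}(ii) follow as before.
\end{example}

\section{Jump motions}\label{sec:jump}

A jump generator does not differ from a symmetric one by a vector field, and pairs are no longer enough. On $\mathbb Z/3\mathbb Z$ with the uniform initial law, the clockwise and anticlockwise walks have the same forms $Q_s$. We therefore use the term in $\varepsilon^3$ of \eqref{eq:exp}. Let $E$ be a Polish space with a Borel probability measure $m$, and replace (A1) and (A2) by the following.

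\begin{enumerate}
\item[(A3)] $\A_tf(x)=\int(f(x')-f(x))\,q_t(x,x')\,m(dx')$, where $q_t\ge0$ is bounded and Borel, and is continuous in $t$ for the supremum norm. The density $d\nu/dm$ is bounded above and away from $0$. The rates $\beta>0$ and $\gamma\ge0$ are continuous functions of $t$ alone, and $p\in(0,1]$ is a constant.
\end{enumerate}

Such a model is neutral. Equation \eqref{eq:depth} holds as an ordinary differential equation in the space of bounded Borel functions. Proposition \ref{prop:sep} holds, with the same proof, for bounded Borel $f$.

\begin{theorem}\label{thm:jump}
Two models that satisfy (A3) with the same $m$ have the same snapshot if and only if $S=S'$ and their lineages have the same law. In that case $\nu=\nu'$, and at equal depths $q/\lambda=q'/\lambda'$, $m\otimes m$-almost everywhere off the diagonal.
\end{theorem}

\begin{proof}
Sufficiency is clear from \eqref{eq:depth}. Suppose that the snapshots agree. Then $S=S'$ and $Q=Q'$ by Proposition \ref{prop:sep}. Write $L^\ell=L^\ell(m)$, and let $K$ denote constants that may change from line to line.

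\emph{Step 1: triples in terms of a cubic form.} The generators $\G_s$ are uniformly bounded on every $L^\ell$, $1\le\ell\le\infty$. So $P_s$ is invertible on $L^\ell$ and Lipschitz in $s$. By the forward equation, $\rho_s=d\mu_s/dm$ is bounded above and away from $0$, and is Lipschitz in $s$ in $L^\infty$. The bilinear form associated with $Q_s$ is
\[
Q_s(g,f)=\int g\,J_sf\,dm,\qquad J_s=P_s^\dagger\rho_sP_s,
\]
where $\dagger$ denotes the transpose with respect to $m$. The operator $J_s$ is invertible on $L^3$ and is the same for both models. Hence so is $B_{r,s}=J_r^{-1}J_s$, and
\begin{equation}\label{eq:B}
\|B_{r,s}-I\|_{L^3\to L^3}\le K(s-r).
\end{equation}

Let $C_r(f,g,k)=\mu_r(P_rf\,P_rg\,P_rk)$. This is a bounded symmetric trilinear form on $L^3$, continuous in $r$. For bounded $f$, put $g=P_r^{-1}\big((P_rf)^2\big)$. Then
\begin{equation}\label{eq:G}
G_{r,s}(f)=Q_s(g,f)=Q_r(g,B_{r,s}f)=C_r(f,f,B_{r,s}f).
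\end{equation}

\emph{Step 2: a Volterra equation.} For $r<\tau<s$ put
\[
\kappa(r,\tau,s)=\frac{(\tau-r)(s-\tau)}{(s-r)^3}.
\]
The identity $A^{-2}B^{-2}=6\int_0^1\theta(1-\theta)\,(\theta A+(1-\theta)B)^{-4}\,d\theta$, for $A,B>0$, gives
\[
\omega_r\omega_s=6\int_r^s\frac{\kappa(r,\tau,s)}{(1+z\tau)^4}\,d\tau .
\]
Insert this in the term in $\varepsilon^3$ of \eqref{eq:exp}, and take moments in $\tau$ as in Proposition \ref{prop:sep}. It follows that the snapshot determines $\int_0^\tau\!\int_\tau^S\kappa\,G_{r,s}(f)\,ds\,dr$ for almost every $\tau$.

Let $V_r=C_r-C'_r$. We use \eqref{eq:G} and
\[
\int_\tau^S\kappa(r,\tau,s)\,ds=\frac{(S-\tau)^2}{2(S-r)^2}
\]
to obtain, for bounded $f$ and almost every $\tau$,
\begin{equation}\label{eq:volterra}
\frac{(S-\tau)^2}2\int_0^\tau\frac{V_r(f,f,f)}{(S-r)^2}\,dr
+\int_0^\tau\!\!\int_\tau^S\kappa\;V_r\big(f,f,(B_{r,s}-I)f\big)\,ds\,dr=0 .
\end{equation}

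\emph{Step 3: $V=0$.} Let $v(r)$ be the norm of $V_r$ as a trilinear form on $L^3$, and let $\|f\|_{L^3}\le1$. As a function of $\tau$, $\kappa$ vanishes at $r$ and at $s$, and $|\partial_\tau\kappa|\le(s-r)^{-2}$. By \eqref{eq:B} and Fubini's theorem, the second term of \eqref{eq:volterra} is absolutely continuous in $\tau$. Its derivative is bounded by
\[
K\int_0^\tau v(r)\int_\tau^S\frac{ds}{s-r}\,dr\le K\int_0^\tau v(r)\log\frac S{\tau-r}\,dr .
\]
The derivative of the first term is
\[
\tfrac12V_\tau(f,f,f)-(S-\tau)\int_0^\tau\frac{V_r(f,f,f)}{(S-r)^2}\,dr .
\]
Fix $S_1<S$. For $\tau\le S_1$ we conclude that
\[
|V_\tau(f,f,f)|\le K\int_0^\tau v(r)\Big(1+\log\frac S{\tau-r}\Big)dr ,
\]
at first almost everywhere and then, by continuity, everywhere. Bounded functions are dense in $L^3$. So, by polarisation, $v(\tau)$ satisfies the same inequality with a larger $K$. The kernel is an integrable function of $\tau-r$, so Gronwall's lemma gives $v=0$ on $[0,S_1]$. Thus $C=C'$ on $[0,S]$.

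\emph{Step 4: there is no frame.} Let $U_s=P'_sP_s^{-1}$, an invertible operator on $L^\infty$. Since $Q=Q'$ and $C=C'$, for bounded $f,g,k$ we have
\[
\mu'_s\big(U_s(fg)\,U_sk\big)=\mu_s(fgk)=\mu'_s\big(U_sf\,U_sg\,U_sk\big).
\]
As $U_s$ is onto, $U_s(fg)=U_sf\,U_sg$. So $U_s1_A$ is an indicator for every Borel set $A$. It depends continuously on $s$ in $L^\infty$, where distinct indicators are at distance $1$. Hence $U_s1_A=1_A$, and $U_s=I$.

Therefore $P_s=P'_s$ and $\G_s=\G'_s$ on $L^\infty$. Also $\rho_s=\rho'_s$, because $J_s=J'_s$. So the lineages have the same law, and $\nu=\mu_S=\nu'$. Finally, for disjoint Borel sets $A$ and $A'$, the number $\int_A\G_s1_{A'}\,dm$ is the integral of $q/\lambda$ over $A\times A'$. This identifies $q/\lambda$ off the diagonal.
\end{proof}

\begin{remark}
The two proofs do not combine. Step 1 above inverts $P_s$, which is impossible for a diffusion, while Proposition \ref{prop:lift} needs the non-symmetric part of the generator to be a vector field. Motions that both diffuse and jump are not covered.
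\end{remark}

We finish with the case of finitely many cell types.

\begin{example}
Let $E$ be finite, and let the founder have each type with positive probability. Cells switch type at rates that are arbitrary continuous functions of time. Suppose that the horizon, the sampling probability and the division and death rates are known, do not depend on type, and are as in (A3). By Theorem \ref{thm:jump}, the law of the vector of type counts at time $T$ determines every switching rate at every time in $[0,T]$.
\end{example}

\end{document}
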